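# The Time–Approximation Trade-off for Dynamic Ranking Trees with Noise-Free Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic ranking chooses each result in light of the user's earlier clicks. Raman, Joachims and Shivaswamy approximate the best ranking with two levels, but that ranking can be polynomially worse than the best unrestricted ranking tree. We determine how well the unrestricted optimum can be approximated, up to constants in the exponents. The input lists $m$ intents, their probabilities, and a binary relevance table of size $N$. Users click exactly the relevant results.

For every concave, position-discounted measure and every integer $r\ge1$, a nested greedy algorithm achieves the factor $2^{O(r)}m^{1/r}$ in time $N^{O(r)}$. This gives $O(m^\varepsilon)$ in polynomial time for each fixed $\varepsilon>0$, and $2^{O(\sqrt{\log m})}$ in quasi-polynomial time. We prove matching lower bounds for Precision@$k$, DCG@$k$ and the square-root measure. Under the Exponential Time Hypothesis, the factor $O(m^{1/r})$ requires time $N^{\Omega(r)}$. Unless NP has quasi-polynomial algorithms, no quasi-polynomial algorithm achieves $2^{o(\sqrt{\log m})}$.

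## 1. Introduction

One query can stand for many information needs. A fixed result list must divide its positions among them, so serving more intents means serving each of them less. Dynamic rankings [4] avoid this conflict by letting early clicks steer later results. Each result then has two jobs: it may satisfy the user, and it tells the system what to show next. How well can an efficient algorithm balance the two?

Brandt et al. [4] introduced ranking trees without a guarantee relative to the optimal tree. Raman, Joachims and Shivaswamy [19] took up this gap by restricting the model to two levels and analyzing a nested greedy algorithm. Their benchmark is the best two-level ranking, which can lose a factor $\Omega(\sqrt m)$ against the best tree (Section 3). We answer the question for the unrestricted benchmark, with known intents, binary relevance and noise-free clicks.

In particular, we show that a more deeply nested greedy algorithm competes with trees of any depth. Documents that split the remaining intents fairly evenly can simply be shown, because each user meets few of them. When no such document is left, every unexpected answer eliminates almost all intents. A few levels of nesting therefore suffice, and we arrange for each level to lose only a constant factor.

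Finally, we prove two lower bounds. The table summarizes the outcome for Precision@$k$. Here $c>0$ is a constant, $r$ is any sufficiently large constant, ETH is the Exponential Time Hypothesis, and QP is deterministic quasi-polynomial time.

| Factor | Achieved in time | Impossible in time |
|---|---|---|
| $O(m^{1/r})$ | $N^{O(r)}$ | $O(N^{cr})$, under ETH |
| $2^{O(\sqrt{\log m})}$ | $N^{O(\sqrt{\log m})}$ | $N^{o(\sqrt{\log N})}$, under ETH |
| $2^{c\sqrt{\log m}}$ | — | quasi-polynomial, unless NP ⊆ QP |

More computation thus improves the guarantee until it reaches $2^{\Theta(\sqrt{\log m})}$. Within quasi-polynomial time, the improvement stops there.

## 2. Related Work

The algorithms of [4] come with comparisons to static rankings, and the algorithm of [19] with a comparison to two-level rankings. For Precision@$k$, the factors $k$ and $m$ against the optimal tree are immediate. We know of no published guarantee of order $m^\varepsilon$ for every $\varepsilon>0$.

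Adaptive submodularity [11] does not apply here, because a click can raise the expected value of other documents. Adaptive submodular ranking [16] handles arbitrary listed scenarios, but it minimizes the time to cover a scenario, within a logarithmic factor. That gives no guarantee at a fixed cutoff. Maximizing clicks is also known as active search. Jiang et al. [13] rule out constant factors for implicitly described priors, whereas our priors are listed in the input.

Our algorithm takes its rows, each a head document with a sub-ranking, from [19]. Trading recursion depth for approximation quality is familiar from directed Steiner problems [5]. Separating balanced from unbalanced splits is the idea behind the analysis of greedy decision trees by Li, Liang and Mussmann [15]. Our main addition is the block argument in Lemma 1, which loses a constant per level without exceeding the cutoff.

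Our first reduction combines Feige's set cover gap [7] with documents addressed by the answers to many subproblems, as in cheat sheets [1]. The second starts from a standard splitting of satisfiability into a sum problem [18]. It uses fingerprints, as in [14], and secret shares, as in conditional disclosure of secrets [10].

## 3. Dynamic Ranking Trees

A query has a set $\mathcal T$ of $m\ge2$ **intents** with probabilities $p_t$, and $n$ documents with relevance $U(d|t)\in\{0,1\}$. We write $N=mn$. The user views at most $k\le n$ results, **clicks** the relevant ones and **skips** the others.

A **ranking tree** $\Psi$ is a binary tree of depth at most $k$. Each inner node shows a document and has one child for a click and one for a skip. No document is repeated on a path. At most $m$ paths are ever followed, so a tree can be stored and evaluated in polynomial time.

A small example shows what is lost with two levels. Take $m=\ell^2$ equally likely intents $(x,y)\in[\ell]^2$ and $k=3\ell$. Document $a_x$ is relevant to all intents $(x,\cdot)$, and each intent has $\ell$ private documents. A tree finds $x$, then finds $y$, and collects at least $\ell$ clicks.

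In a two-level ranking, the user expands relevant heads to see their tails. One of her private documents is among the first $k$ heads with probability at most $k/\ell^2$. This case contributes at most 3 expected private clicks. Otherwise she can expand only $a_x$, whose tail contributes at most $k/\ell=3$. Including $a_x$ itself, she makes at most 7 clicks in expectation.

## 4. Performance Measures

We apply the measures of [19] to the path that the user actually sees. Let $g$ be concave and non-decreasing with $g(0)=0$, and let $\gamma_1\ge\dots\ge\gamma_k\ge0$. If intent $t$ sees $d_1^t,d_2^t,\dots$, then

$$U_g(\Psi)=\sum_t p_t\; g\Big(\sum_i\gamma_i\,U(d_i^t|t)\Big).$$

Such a $g$ is subadditive: $g(x+y)\le g(x)+g(y)$. Three members of the family appear in our lower bounds.

- **PREC** has $g(x)=x$ and $\gamma_i=1$. It is the expected number of clicks, or $k$ times Precision@$k$.
- **DCG** has $g(x)=x$ and $\gamma_i=1/\log(1+i)$.
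- **SQRT** has $g(x)=\sqrt x$ and $\gamma_i=1$.

An algorithm has **factor** $\alpha$ if its tree always has utility at least $\mathrm{OPT}/\alpha$, where OPT is the maximum over all ranking trees. Algorithms are deterministic, arithmetic and evaluations of $g$ take unit time, and $\log$ has base 2.

For PREC, the static list of the $k$ documents most likely to be relevant has factor $k$. Indeed, a user's first click in any tree lies on the all-skip path, and she clicks at most $k$ times.

## 5. Computing Dynamic Rankings

We first solve an exploration problem, in which a tree gathers information and is paid only at its leaves. We then reduce ranking to it.

### 5.1 Exploring by Nested Greedy

**Definition 1.** A *leaf value* is a function $\Phi$ on sets of intents with $\Phi(\emptyset)=0$ that is monotone and satisfies $\Phi(X\cup Y)\le\Phi(X)+\Phi(Y)$. The value of a tree on $X$ is $\sum_v\Phi(X\cap\mathcal T_v)$, where $\mathcal T_v$ is the set of intents that reach leaf $v$. Let $V_j(X)$ be the largest such value over trees of depth at most $j$.

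The value of a fixed tree is monotone and subadditive in $X$, and hence so is $V_j$. Repeated documents are allowed during exploration. A repetition has a known answer and can be deleted afterwards.

Suppose that we can compute, in polynomial time, a function $\varphi$ with $\varphi\le\Phi\le2\varphi$. The **score** of a tree is the sum of $\varphi$ over its leaf sets. Fix integers $R\ge1$ and $\kappa$ with $8Rm^{2/R}\le\kappa\le n$, and put

$$\rho=m^{-1/R},\qquad B=\lfloor\kappa/(8R)\rfloor .$$

---

**Algorithm 1:** Build$(H,i)$, for a set $H$ of intents and $i$ remaining blocks.

1. If $|H|\le1$, return a leaf.
2. For each document $d$, call the more common answer in $H$ the *default*, breaking ties arbitrarily. Let $S(d)\subseteq H$ be the intents that give the other answer.
3. If $|S(d)|>\rho|H|$ for some $d$, return a *split node* that shows $d$, with subtrees Build$(S(d),i)$ and Build$(H\setminus S(d),i)$.
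4. Set $X\leftarrow H$. For each block $a=i,i-1,\dots,1$, repeat $B$ times:
   - compute $\Psi_d=$ Build$(X\cap S(d),a)$ for every document $d$;
   - append the *row* $(d,\Psi_d)$ whose subtree has the largest score;
   - set $X\leftarrow X\setminus S(d)$ for that $d$.
5. Return the list of rows, followed by a leaf for $X$.

---

The user moves down the heads of the rows while she gives default answers. At her first other answer, she enters that row's subtree. The subtree keeps the current block counter $a$. This allows the analysis to recover the value of any intent that is drawn into a row, even when the optimal tree would have sent it elsewhere.

**Lemma 1.** *Build$(\mathcal T,R)$ runs in time $N^{O(R)}$. It returns a tree of depth at most $\kappa/2$ and score at least $V_{2\kappa}(\mathcal T)/(2\cdot35^R)$.*

*Proof.* Let $\operatorname{lev}(H)$ be the least integer $j\ge0$ with $|H|\le\rho^{-j}$. Then $\operatorname{lev}(\mathcal T)=R$. Calls made in step 3 do not increase the level. Calls made in step 4 decrease it, because there $|S(d)|\le\rho|H|$.

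*Time.* Repeated splitting partitions a set into at most $m$ pieces. Each piece makes at most $RBn\le n^2$ calls at a lower level. The total time is $(mn^2)^R\operatorname{poly}(N)$.

*Depth.* Both children of a split node are non-empty and have size at most $(1-\rho)|H|$. The number of split nodes on a path is therefore at most

$$(\ln m)/\rho\le Rm^{2/R}\le\kappa/8,$$

where we used $\ln m\le Rm^{1/R}$.

By induction, a path in Build$(H,i)$ contains at most $(i+\operatorname{lev}(H))B$ row heads. Indeed, a path that leaves the list in block $a$ has seen at most $(i-a+1)B$ heads, and it sees at most $(a+\operatorname{lev}(H)-1)B$ more. At the root this bound is $2RB\le\kappa/4$, so the depth is at most $\kappa/2$.

*Score.* Put $K=\lceil2\kappa/R\rceil$. Since $\kappa\ge8R$, we have $B\ge\kappa/(16R)$ and $K\le17\kappa/(8R)$. Thus $K/B\le34$. We prove by induction on $|H|$ that

$$V_{iK}(H)\le2\cdot35^{\operatorname{lev}(H)}\cdot\operatorname{score}(\text{Build}(H,i)).\tag{1}$$

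If $|H|\le1$, then $V_{iK}(H)=\Phi(H)\le2\varphi(H)$. At a split node, (1) follows from the subadditivity of $V_{iK}$.

In the remaining case, let $\Gamma=2\cdot35^{\operatorname{lev}(H)-1}$. Write $X_a$ and $X_{a-1}$ for the set $X$ before and after block $a$. Let $G_a$ be the total score of the rows of that block. Applying subadditivity, and the induction hypothesis to each set removed in the block, gives

$$V_{aK}(X_a)\le\Gamma G_a+V_{aK}(X_{a-1}).\tag{2}$$

Now take an optimal tree for $V_{aK}(X_{a-1})$. Follow the default answers for $K$ steps, or until a leaf is reached. Each intent in $X_{a-1}$ either lies in $S(d)$ for one of the at most $K$ documents passed, or reaches the end of this path. The subtree there has depth at most $(a-1)K$. Hence

$$V_{aK}(X_{a-1})\le K\max_dV_{aK}(X_{a-1}\cap S(d))+V_{(a-1)K}(X_{a-1}).\tag{3}$$

Some row of block $a$ has score at most $G_a/B$. When it was chosen, $X$ contained $X_{a-1}$, and no candidate had a larger score. Monotonicity and the induction hypothesis therefore give

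$$\max_dV_{aK}(X_{a-1}\cap S(d))\le\Gamma G_a/B.\tag{4}$$

Together, (2)–(4) yield

$$V_{aK}(X_a)\le35\,\Gamma G_a+V_{(a-1)K}(X_{a-1}).$$

Summing over $a$ and using $V_0(X_0)\le2\varphi(X_0)$ proves (1). The lemma follows because $RK\ge2\kappa$. ∎

### 5.2 From Exploration to Ranking

We fill the leaves with the classical greedy algorithm. It maximizes a normalized monotone submodular function under a cardinality constraint to within $1-1/e>1/2$ of the optimum [17].

**Theorem 1.** *For binary relevance, noise-free clicks, every measure $U_g$ and every integer $r\ge1$, there is an algorithm with factor $2^{O(r)}m^{1/r}$ and running time $N^{O(r)}$. The hidden constants are absolute.*

*Proof.* Put $R=4r$, and let $\kappa_0$ be the least power of two that is at least $8Rm^{2/R}$. Fix an optimal tree. Cover its positions by the following ranges:

- the positions below $\kappa_0$;
- the positions above $m$;
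- the ranges $[\kappa,2\kappa)$, for powers of two $\kappa$ with $\kappa_0\le\kappa\le\min(k,m)$.

The *contribution* of a range is the utility obtained by counting only clicks in that range. Since $g$ is monotone and subadditive, OPT is at most the sum of the contributions. We construct one candidate tree for each range and return the best.

*Early positions.* Let $p^*$ be the largest probability that a single document is relevant. A first click lies on the all-skip path, so a click before position $\kappa_0$ has probability at most $\kappa_0p^*$. These positions give a user utility at most $\kappa_0\,g(\gamma_1)$. Their contribution is thus at most $\kappa_0^2$ times the utility of showing only the best document.

*Late positions.* Keep showing a document on which the remaining intents disagree. After at most $m-1$ steps they all agree, and we list their unseen relevant documents until the cutoff. A user's $j$-th click then occurs by position $m-1+j$. In the optimal tree, her $j$-th click after position $m$ occurs no earlier than position $m+j$. This candidate therefore earns at least the contribution of the late positions.

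*The range $[\kappa,2\kappa)$.* Define the leaf value

$$\Phi(H)=\max_{|A|\le\kappa/2}\ \sum_{t\in H}p_t\;g\Big(\gamma_\kappa\sum_{d\in A}U(d|t)\Big).$$

The sum is monotone and submodular in the document set $A$, so the greedy algorithm supplies $\varphi$.

Truncate the optimal tree at depth $2\kappa$. Each leaf determines the at most $\kappa$ documents shown in the range, and we divide them into two halves. By the subadditivity of $g$, the range contributes at most $2V_{2\kappa}(\mathcal T)$.

Run Algorithm 1, append the greedy set $A$ at each leaf, and delete repetitions. Every document of $A$ appears by position $\kappa$, so the utility is at least the score. By Lemma 1, the range contributes at most $4\cdot35^R$ times this utility.

There are at most $\log m$ such ranges. Since $\log m=O(rm^{1/r})$, the overall factor is at most

$$\kappa_0^2+1+4\cdot35^R\log m\ \le\ 256R^2m^{4/R}+1+4\cdot35^R\log m\ =\ 2^{O(r)}m^{1/r}.\qquad∎$$

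Taking $r=\lceil\sqrt{\log m}\rceil$ gives the factor $2^{O(\sqrt{\log m})}$.

For long sessions without discounts, the same algorithm has a constant factor and allows much more general utilities.

**Theorem 2.** *Let each intent $t$ give known, deterministic binary feedback. Let it value the set of documents shown by a normalized monotone submodular function $f_t$, given by a value oracle. If $k\ge16Rm^{2/R}$, then the factor $8\cdot35^R$ is achievable in time $N^{O(R)}$.*

*Proof.* Let $\kappa$ be the largest power of two that is at most $k$. Use the leaf value $\Phi(H)=\max_{|A|\le\kappa/2}\sum_{t\in H}p_tf_t(A)$. Each path of the optimal tree divides into four sets of at most $\kappa/2$ documents, so $\mathrm{OPT}\le4V_{2\kappa}(\mathcal T)$. Apply Lemma 1 and append the greedy sets as before. ∎

## 6. Limits on Computing Dynamic Rankings

We now show that neither the limiting factor nor the running time in Theorem 1 can be substantially improved. We work with PREC and treat DCG and SQRT at the end.

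### 6.1 The Limiting Factor

We use the following consequence of Feige's construction [7], recorded in [8].

**Fact 1.** *For every constant $C$ there is an $\eta\in(0,1/2]$ such that the following cases are NP-hard to distinguish, given a set system and an integer $K$.*

- *Yes: some $K$ sets cover the universe.*
- *No: any $2CK$ or fewer sets leave at least a $2\eta$ fraction of the universe uncovered.*

The reduction hides the user's useful documents behind $r$ bits. Reading a bit reliably requires a set cover.

**Theorem 3.** *Assume NP ⊄ QP, and fix $\lambda\ge1$ and $\varepsilon>0$. There is a $c>0$ such that no quasi-polynomial algorithm for PREC has factor $2^{c\sqrt{\log m}}$, and none has factor $k^{1-\varepsilon}$. This holds even if the algorithm may collect clicks on $\lambda k$ results while the optimum uses only $k$.*

*Proof.* Apply Fact 1 with $C=24\lambda$. Let $\nu$ be the maximum of $K$, the number of sets and the number of elements. Take $M$ disjoint copies of the system, with universe $\Omega$.

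In the yes case, $KM$ sets cover $\Omega$. In the no case, any $CKM$ or fewer sets leave an $\eta$ fraction of $\Omega$ uncovered, because at least half of the copies receive at most $2CK$ sets.

*Construction.* Put $\ell=rKM$ and $k=3\ell$. An intent is a tuple $(u_1,\dots,u_r,z)$ with independent entries. Each $u_i$ is a blank $\bot$ with probability $1/2$ and is otherwise uniform in $\Omega$. The entry $z$ is uniform in $[\ell]$. The *address* $b\in\{0,1\}^r$ of the intent records which $u_i$ are not blank. There are two kinds of documents.

- A *probe* $(i,S)$, for a set $S$ of the copied system, is relevant when $u_i\in S$.
- For each pair $(b,z)$, there are $\ell$ *payload* documents, relevant exactly to the intents with that pair.

*Yes case.* Probe each coordinate with the cover. This reveals $b$ in at most $\ell$ steps. Try one payload document for each $z$, then show the rest of the matching group. Every user clicks at least $\ell$ times.

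*No case.* Fix a tree of depth at most $\lambda k$. An intent has at most $r\nu\le\ell\nu/M$ relevant probes. It remains to bound the probability of a payload click.

Consider the *blind run*, in which probes are answered truthfully and all payload documents are skipped. It agrees with the real run until the first payload click, and it does not depend on $z$. Let $\mu$ be the largest posterior probability of an address, given the leaf of the blind run. Given that leaf, each payload document on the path is relevant with probability at most $\mu/\ell$. A payload click therefore has probability at most $3\lambda\,\mathbb E[\mu]$.

The tuples $(u_1,\dots,u_r)$ that reach a given leaf form a product set, so the posterior is a product distribution. Suppose that coordinate $i$ received at most $CKM$ probes and no click. These probes leave a fraction $f\in[\eta,1]$ of $\Omega$ uncovered. The more likely value of $b_i$ then has probability $1/(1+f)\le1/(1+\eta)$.

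At most $\lambda k/(CKM)=r/8$ coordinates receive more than $CKM$ probes. By Hoeffding's inequality, at least $r/4$ coordinates are blank, except with probability $e^{-r/8}$. Blank coordinates produce no click. Hence

$$\mathbb E[\mu]\le e^{-r/8}+(1+\eta)^{-r/8}\le2(1+\eta)^{-r/8},$$

and the expected number of clicks is at most

$$\ell\,\big(\nu/M+6\lambda(1+\eta)^{-r/8}\big).\tag{5}$$

*Parameters.* Take $M=\nu^a$ for a constant integer $a\ge2$. Choose $r=\Theta(\log\nu)$ so that the second term in (5) is at most the first. The gap between the two cases is then at least $\nu^{a-1}/2$.

The instance has size $2^{O(\log^2\nu)}$, so the gap exceeds $2^{c\sqrt{\log m}}$ for some $c>0$. Also $k\le\nu^{a+2}$ for large $\nu$, so the gap exceeds $k^{1-\varepsilon}$ when $a$ is large. Evaluating the tree returned by either kind of algorithm would distinguish the cases in quasi-polynomial time. ∎

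Measured in terms of $k$ alone, the factor of the static ranking is thus essentially the best possible.

The reduction also shows that the factor in Theorem 2 must be $2^{\Omega(R)}$ unless P = NP. For a large constant $R$, take $r=\lfloor R/14\rfloor$ and $M=\nu^2$. The reduction is now polynomial. For large $\nu$ we have $m\le\nu^{7r}$ and $k\ge\nu^2\ge16Rm^{2/R}$, and (5) gives a gap of $2^{\Omega(R)}$.

### 6.2 The Running Time

By the sparsification lemma [12], ETH gives a $\delta>0$ such that 3-SAT with $\nu$ clauses cannot be solved in time $O(2^{\delta\nu})$. We also use small-bias spaces [2].

**Fact 2.** *Given $L$ and $\epsilon>0$, one can construct in time $\operatorname{poly}(L/\epsilon)$ a multiset of $O((L/\epsilon)^2)$ vectors in $\mathbb F_2^L$ on which every nontrivial character has mean at most $\epsilon$ in absolute value.*

The indicator of an affine subspace has Fourier $\ell_1$-norm 1. Its probability under this multiset is therefore within $\epsilon$ of its uniform probability.

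**Lemma 2.** *There is a constant $c_1$ with the following property. Given a 3-CNF formula with $\nu$ clauses and integers $h\ge2$, $w\ge15$ with $\nu\le h^3w$, put $s=3h+1$. In time $2^{O(h^2w)}$ one can construct a PREC instance with $N\le2^{c_1h^2w}$ such that*

- *$\mathrm{OPT}\ge2^{(3s-1)w}$ if the formula is satisfiable;*
- *$\mathrm{OPT}\le2^{15s}$ otherwise.*

*Proof.* Divide the clauses into $h$ groups of size at most $\lceil\nu/h\rceil$. A *label* of group $i$ is an assignment to that group's variables that satisfies its clauses. Let $A_i$ be the set of these labels. We regard the sets $A_i$ as disjoint.

For each variable, list the groups in which it occurs, and create one coordinate for each consecutive pair on the list. This gives $D\le3\nu$ coordinates. For a label $a$, let $v(a)\in\mathbb F_2^D$ carry the variable's value in each coordinate that involves the group of $a$, and zero elsewhere. The formula is satisfiable exactly when

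$$v(a_1)+\dots+v(a_h)=0\quad\text{for some }a_i\in A_i.\tag{6}$$

**Construction.** Set

$$\beta=2^{-w},\quad q=2^{4sw},\quad\ell=s\beta q,\quad k=2\ell,\quad J=6s,\quad\epsilon=q^{-J-1}.$$

Let $G=\mathbb F_2^{4sw}$, so that $|G|=q$, and let $\Sigma=\{\sigma\in G^h:\sum_i\sigma_i=0\}$. An intent assigns an element of $G$ to each variable in four families:

1. a *key* $E_a$ for each label $a$;
2. variables $X_1,\dots,X_D$;
3. a *secret* $Y$, and *shares* $W_{i,\sigma}$ for $i<h$ and $\sigma\in\Sigma$;
4. one further variable $Z$.

A *form* is a formal sum of variables over $\mathbb F_2$. Define the *fingerprints* and the last shares as the forms

$$F_a=\sum_jv(a)_jX_j,\qquad W_{h,\sigma}=Y+\sum_{i<h}W_{i,\sigma}.$$

The documents are as follows, for all $i\le h$, $a\in A_i$, $e,y,z\in G$ and $\sigma\in\Sigma$.

| Document | Relevant exactly when |
|---|---|
| key $(a,e)$ | $E_a=e$ |
| fingerprint $(a,e,y)$ | $E_a=e$ and $F_a=y$ |
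| share $(a,e,\sigma,y)$ | $E_a=e$, $F_a=\sigma_i$ and $W_{i,\sigma}=y$ |
| payload $(y,z)$, in $\ell$ copies | $Y=y$ and $Z=z$ |

View assignments as bit strings. The intents are the members of the multiset from Fact 2, with equal probabilities. Consequently,

$$\text{equations whose forms have rank at least }j\text{ hold with probability at most }2q^{-j}\quad(j\le J+1).\tag{7}$$

There are at most $h8^{\lceil\nu/h\rceil}$ labels, and $\nu/h\le h^2w$. The number of variables, the number of documents and $1/\epsilon$ are thus all $2^{O(h^2w)}$. This gives the size and time bounds.

**Satisfiable case.** Fix labels that satisfy (6), and a subspace $G_0\subseteq G$ of size $\beta q$. The tree searches for $s$ values in turn. It tries only values in $G_0$ and stops if a search fails.

It first finds the $h$ keys $E_{a_i}$, then the $h$ fingerprints $\sigma_i=F_{a_i}$. By (6), $\sigma\in\Sigma$. It next finds the $h$ shares $W_{i,\sigma}$, whose sum is $Y$. Finally, it finds $Z$ by trying payload documents, and shows the remaining copies. This takes at most $s\beta q+\ell=k$ steps.

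Under a uniform assignment, all fingerprints lie in $G_0$ with probability at least $\beta^h$, since this event is a subspace of codimension at most $hw$. Given the $X_j$, the other $2h+1$ values are independent and uniform. Success therefore has probability at least $\beta^s$.

The success event is a disjoint union of at most $q^s$ affine subspaces, one for each tuple of values. Under our intents its probability is at least $\beta^s-q^s\epsilon\ge\beta^s/2$. Hence

$$\mathrm{OPT}\ge\ell\beta^s/2\ge2^{(3s-1)w}.$$

**Unsatisfiable case.** Fix any tree. At each point of a run, let $\mathcal L$ be the span of the forms in the documents clicked so far. The values of all forms in $\mathcal L$ are known.

Each form in the table uses variables from one family only, so $\mathcal L$ is the direct sum of four parts. A document has at most one form from each family. A click therefore raises $\dim\mathcal L$ by the number of its forms that lie outside $\mathcal L$.

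Call a click *fresh* if it raises the dimension. If all forms of a document lie in $\mathcal L$, its answer is already determined. Any other document is either skipped or clicked freshly. The positions of the first $j$ fresh clicks thus determine the run up to the last of them, and there are at most $\binom kj$ such initial runs. We will use

$$\sum_j\binom kjq^{-j}\le e^{k/q}\le e^s.\tag{8}$$

A *collision* is a nonzero form in the $X$-part of $\mathcal L$ whose value is zero. Call a click *bad* if

- (a) it is the $J$-th fresh click;
- (b) it raises the dimension by at least two; or
- (c) it creates a collision.

We bound the probability that the first bad click is of each type.

For (a), (7) gives the bound

$$2\binom kJq^{-J}\le2\Big(\frac{ek}{Jq}\Big)^J\le2\beta^J\le\frac2q.$$

For (b), the click is the $j$-th fresh click for some $j\le J$, and the dimension after it is at least $j+1$. By (7) and (8), the probability is at most $2e^s/q$.

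For (c), we may assume that the click is not of type (b). It follows $j<J$ fresh clicks, so $\dim\mathcal L=j$, and its only new form is some $F_a$. Fix the run up to the $j$-th fresh click, and count the documents that could produce the collision.

- The key $E_a$ already lies in $\mathcal L$. This leaves at most $j$ choices of $(a,e)$.
- For a fingerprint document, $y$ must be the known value of a form in $\mathcal L$. This leaves at most $2^j$ choices.
- For a share document, $W_{i,\sigma}$ already lies in $\mathcal L$. This leaves at most $2^j$ choices of $(\sigma,y)$.

There are thus at most $2j2^j\le4^J$ such documents. A click on any of them brings the dimension to $j+1$. By (7) and (8), type (c) has probability at most $2\cdot4^Je^s/q$.

Since $s\ge7$, the three bounds sum to at most $2^{14s}/q$.

A run without a bad click has no payload click. To see this, consider the first payload click. Before it, $Z\notin\mathcal L$, so the absence of type (b) forces $Y\in\mathcal L$. Any expression of $Y$ as a sum of clicked shares contains some $W_{h,\sigma}$. It must then contain $W_{i,\sigma}$ for every $i<h$, because nothing else cancels those variables.

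The corresponding share documents provide labels $a_i\in A_i$ such that $F_{a_i}\in\mathcal L$ has value $\sigma_i$. The form $\sum_iF_{a_i}$ has value $\sum_i\sigma_i=0$. It is nonzero because (6) has no solution. This is a collision, a contradiction.

A run without a bad click also keeps $\dim\mathcal L<J$. It therefore clicks at most $J$ key documents, $J$ fingerprint documents and $J2^J$ share documents, which is at most $4^J=2^{12s}$ in total. Since $k/q\le s$,

$$\mathrm{OPT}\le2^{12s}+k\cdot2^{14s}/q\le2^{15s}.\qquad∎$$

**Theorem 4.** *Assume ETH. There are constants $c>0$ and $r_0$ such that, for every fixed $r\ge r_0$, no algorithm for PREC has factor $O(m^{1/r})$ and running time $O(N^{cr})$. In particular, no polynomial-time algorithm has factor $m^{o(1)}$. Moreover, no algorithm has factor $2^{O(\sqrt{\log m})}$ and running time $N^{o(\sqrt{\log N})}$.*

*Proof.* Since $w\ge15$, the gap in Lemma 2 is at least $2^{sw}=2^{3hw+w}$.

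For the first claim, take $h=\lfloor3r/c_1\rfloor$ and $w=\lceil\nu/h^3\rceil$. These are admissible when $r_0$ and $\nu$ are large. Then $m^{1/r}\le2^{3hw}$. As $w$ grows with $\nu$, the factor $O(m^{1/r})$ is eventually below the gap, so the algorithm decides satisfiability.

Constructing the instance and evaluating the tree take time $2^{O(\nu/h)}$. The algorithm takes time $2^{O(c\nu)}$. The constants in both exponents are absolute. For small $c$ and large $r_0$, the total is $O(2^{\delta\nu})$, contradicting ETH.

For the last claim, let the factor be $2^{A\sqrt{\log m}}$. Take a constant integer $w\ge\max(15,A^2c_1)$ and $h=\lceil(\nu/w)^{1/3}\rceil$. The factor is at most $2^{hw}$, which is below the gap. The total time is $2^{o(h^3)}=2^{o(\nu)}$, again contradicting ETH. ∎

### 6.3 Other Measures

The bounds in terms of $m$ in Theorems 3 and 4 also hold for DCG and SQRT at cutoff $k$, with different constants.

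DCG lies between $\mathrm{PREC}/\log(1+k)$ and PREC. This loses a factor $O(\log\nu)$ in the first reduction and $O(hw)$ in the second. Both losses are negligible compared with the gaps.

For SQRT, Jensen's inequality bounds the value in the negative case by the square root of the PREC bound. In Theorem 3, the yes case has value at least $\sqrt\ell$, so we retain the square root of the gap. In Lemma 2, the satisfiable case has value at least $\sqrt\ell\,\beta^s/2\ge2^{(s-1/2)w}$. The unsatisfiable case has value at most $2^{15s/2}\le2^{sw/2}$. The gap is still $2^{\Omega(hw)}$, which suffices for Theorem 4 after adjusting its constants.

## 7. Conclusions and Future Work

For listed intents with noise-free binary feedback, nested greedy approximates the best unrestricted ranking tree under every measure in the family of [19]. For PREC, DCG and SQRT, and under the stated complexity assumptions, it is optimal up to constants in the exponents in two respects. It has the right running time for each factor $m^{1/r}$, and it reaches the best quasi-polynomial factor, $2^{\Theta(\sqrt{\log m})}$.

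Several questions remain. First, our results concern the worst case and our constants are large, so they do not predict performance on real queries. Second, Theorem 1 uses binary relevance for the early positions, and Lemma 1 needs deterministic answers to eliminate intents. Neither covers noisy clicks. Finally, Theorem 3 shows that a constant-factor increase in session length does not remove the hardness. We do not know the smallest increase that allows a constant factor in quasi-polynomial time. That question is close to the approximability of uniform decision trees [15] and correlated Pandora's box [6], and to covering versions of ranking [3, 9].
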